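# VISER Revisited: A Short Proof of Tractability for Games with Information Asymmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

In some games one player knows only its own payoffs, while its opponent knows everything. McMahan, Wu, Chen, Zhu and Xie proposed the solution concept VISER for such games. Their main theorem says that, in a finite-horizon Markov game, each player can find its part of a Markov-perfect VISER solution on its own, by solving polynomially many small linear programs (LPs). We give a short proof of this theorem, including the description of all solutions. Correctness follows from one application of Farkas' lemma and one telescoping sum, and the same argument serves both players. We also make the running time precise. The number of arithmetic operations is polynomial, but an exact policy can need exponentially many bits to write down.

## 1 Introduction

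A defender often cannot tell what an attacker wants, although the attacker knows what is being defended. McMahan et al. [1] model this by a two-player general-sum game between a *victim*, who does not see its opponent's rewards, and a fully informed *exploiter*. In their solution concept the victim plays some maximin strategy. The exploiter does not know which one, so it maximizes its worst payoff over all of them. In a Markov game, the exploiter's objective is therefore a max-min over policies whose feasible set is defined by further max-min problems. How much work does it take to show that this nested problem can be solved one stage at a time?

**Prior work.** The result we reprove is Theorem 3 of [1], whose one-stage case is Theorem 2 there. The original proof has four parts:

- The exploiter's LP is derived from a Lagrangian and checked to be feasible and bounded.
- The structure of the victim's policy set is taken from the theory of zero-sum Markov games [3].
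- An induction establishes the exploiter's Bellman equation by splitting and reordering maxima and minima over partial policies.
- A second induction identifies the exploiter's policy set.

A later paper by the same authors [2] treats more general victims, again by dualization and a Bellman recursion. These are the only treatments we know.

The Bellman equation could also be imported from robust dynamic programming [5, 6, 7]; see [8] for a recent account. That route moves the main step into the cited theorem, and it first requires showing that the victim's set is a product over stages. The proof below establishes both facts with one inequality.

Our tools are standard. Linear programs for games with linearly constrained strategies go back to Charnes [13], and backward induction on stage games to Shapley [3]; see also [4]. The telescoping identity is a form of the performance difference lemma [9], also called the Bellman residual decomposition [10], and robust versions of it are known [11]. The conclusion we draw from it is a maximin form of the one-shot deviation principle [12]. The algorithms are those of [1], up to a change of variable. What we add is the shorter proof and the analysis of the running time.

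**Our contributions.** First, (i) we obtain both players' LPs from a single use of Farkas' lemma. Second, (ii) we replace the zero-sum theory and both inductions by one estimate: *the worst-case loss of a policy is at least its loss at the current stage, and at most the sum of its losses at the current and later stages.* Its proof uses no minimax theorem and never exchanges a maximum with a minimum. Third, (iii) we clarify the meaning of "polynomial time". We prove the bound in the sense argued in [1], which counts LPs and their dimensions, and deduce it for arithmetic operations. For bit operations with exact binary output the statement is false, and we give a substitute that holds. The whole proof of the main theorem is in Appendices A.1 and A.2.

## 2 Preliminaries

**Bimatrix Games.** The victim picks one of $n$ rows and the exploiter one of $m$ columns. Their payoff matrices are $A,B\in\mathbb R^{n\times m}$. Let $\Delta(k)$ be the probability simplex in $\mathbb R^k$. Mixed strategies $x\in\Delta(n)$ and $y\in\Delta(m)$ give the payoffs $x^\top Ay$ and $x^\top By$. We write $\mathbf 1$ and $J$ for the all-ones vector and matrix. Vector inequalities are entrywise.

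**Markov Games.** A game $G$ has a finite state set $S$ and a horizon $H$. A *stage* is a pair $t=(h,s)\in T:=\{1,\dots,H\}\times S$. At stage $t$, actions $(i,j)$ pay $R^v_t[i,j]$ to the victim and $R^e_t[i,j]$ to the exploiter. Play then moves to $(h+1,s')$ with probability $P_t(s'\mid i,j)$, and it ends after step $H$. The victim knows all of $G$ except $R^e$.

The sets of Markovian policies are $\Pi=\Delta(n)^T$ and $N=\Delta(m)^T$. For $u\in\{v,e\}$, let $V^u_t(\pi,\nu)$ be the expected total reward of player $u$ when play starts at $t$. This function is continuous. It depends only on the coordinates of $\pi$ and $\nu$ in
$$F(t):=\{t\}\cup\{(k,s')\in T: k>h\},\qquad t=(h,s).$$
Note that $\tau\in F(t)$ implies $F(\tau)\subseteq F(t)$.

**Linear Programming.** Correctness uses one outside result [15, §7.3].

> **Farkas' lemma.** The system $Cw\le d$, $w\ge0$ has a solution if and only if $b^\top d\ge0$ for every $b\ge0$ with $b^\top C\ge0$.

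As in [1], solving an LP is a subroutine. Two results convert a count of LPs into a running time, and we use them for nothing else.

- **(LP1)** A rational LP can be solved exactly in a number of bit operations polynomial in its encoding length [16].
- **(LP2)** A real LP with $k\ge1$ inequalities and $l$ variables can be solved exactly with $O(lk^2+k^{50})$ arithmetic, comparison and control operations. This is Theorem 1 of the recent preprint [17], which credits the first strongly polynomial algorithm to OpenAI (2026).

## 3 VISER: The Solution Concept

The definitions in this section are from [1].

**Victim's Perspective.** Knowing only $A$, the victim plays a maximin strategy. Its guarantee and its set of optimal strategies are
$$p_v:=\max_{x\in\Delta(n)}\min_{y\in\Delta(m)}x^\top Ay,\qquad X^*:=\operatorname*{argmax}_{x\in\Delta(n)}\min_{y\in\Delta(m)}x^\top Ay.$$

**Exploiter's Perspective.** The exploiter can work out $X^*$ and guards against every member of it:
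$$p_e:=\max_{y\in\Delta(m)}\min_{x\in X^*}x^\top By,\qquad Y^*:=\operatorname*{argmax}_{y\in\Delta(m)}\min_{x\in X^*}x^\top By.$$

**Definition 1.** $\mathrm{VISER}:=X^*\times Y^*$.

Each factor is the set of maximizers of a continuous function on a simplex, so it is nonempty and compact. The players can choose from their factors separately, and a player who leaves its factor strictly lowers its guarantee. These are the three properties listed in Theorem 1 of [1].

## 4 One Linear Program for Computing VISER in Bimatrix Games

Each player maximizes against an opponent confined to a set of the form
$$K(C):=\{b\in\Delta(k): b^\top C\ge0\}.$$
For $M\in\mathbb R^{k\times l}$ and $C\in\mathbb R^{k\times r}$, consider the program
$$\mathrm{LP}(M,C):\qquad \max_{a,\,p,\,w}\ p\quad\text{s.t.}\quad Ma\ge p\mathbf 1+Cw,\quad a\in\Delta(l),\quad w\ge0 .$$

**Lemma 1.** *Suppose $K(C)\neq\varnothing$, and put $g(a)=\min_{b\in K(C)}b^\top Ma$. The optimal value of $\mathrm{LP}(M,C)$ is $\max_{a\in\Delta(l)}g(a)$. The vectors $a$ occurring in its optimal solutions are exactly the maximizers of $g$, and they form a nonempty polytope.*

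**Victim's LP.** Since $K(0)=\Delta(m)$, the program $\mathrm{LP}(A^\top,0)$ returns $p_v$ and a point of $X^*$. Here the variable $w$ can be deleted.

**Exploiter's LP.** A strategy $x$ lies in $X^*$ exactly when $x^\top A\ge p_v\mathbf 1^\top$. Thus $X^*=K(A-p_vJ)$. After solving the victim's LP for $p_v$, the exploiter gets $p_e$ and a point of $Y^*$ from $\mathrm{LP}(B,\,A-p_vJ)$. The substitution $\alpha=p_v\mathbf 1^\top w-p$ turns this into the exploiter's LP of [1].

**Theorem 1** ([1, Theorem 2]). *Apart from sign constraints, the victim's LP has $m+1$ constraints on $n+1$ variables, and the exploiter's has $n+1$ constraints on $2m+1$ variables. For rational payoffs, each player can find a VISER strategy from its own information in polynomially many bit operations.*

## 5 Algorithms for Computing VISER in Markov Games

**MPVISER Solutions.** The Markov-perfect concept of [1] asks for optimality from every stage. At stage $t$, the exploiter assumes that the victim's policy is maximin from $t$ and from all later stages:
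$$\Pi^*_t:=\operatorname*{argmax}_{\pi\in\Pi}\min_{\nu\in N}V^v_t(\pi,\nu),\qquad \tilde\Pi_t:=\bigcap_{\tau\in F(t)}\Pi^*_\tau,\qquad N^*_t:=\operatorname*{argmax}_{\nu\in N}\min_{\pi\in\tilde\Pi_t}V^e_t(\pi,\nu).$$

**Definition 2.** $\mathrm{MPVISER}:=\big(\bigcap_{t}\Pi^*_t\big)\times\big(\bigcap_tN^*_t\big)$.

**Algorithms.** Set $W^u_{(H+1,s)}=0$. For $h=H,\dots,1$ and each stage $t=(h,s)$, define
$$Q^u_t[i,j]:=R^u_t[i,j]+\sum_{s'}P_t(s'\mid i,j)\,W^u_{(h+1,s')},\qquad u\in\{v,e\},\tag{1}$$
and let $W^v_t,\,X_t,\,W^e_t,\,Y_t$ be the objects $p_v,\,X^*,\,p_e,\,Y^*$ of the bimatrix game $(Q^v_t,Q^e_t)$. By Section 4, the players can carry out this recursion as follows.

> **Algorithm 1 (Victim).** For each stage $t$, latest first:
> 1. Form $Q^v_t$ by (1).
> 2. Solve $\mathrm{LP}((Q^v_t)^\top,0)$ to get $W^v_t$ and some $\pi_t\in X_t$.
>
> **Algorithm 2 (Exploiter).** For each stage $t$, latest first:
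> 1. Perform the two steps above, and form $Q^e_t$ by (1).
> 2. Solve $\mathrm{LP}(Q^e_t,\,Q^v_t-W^v_tJ)$ to get $W^e_t$ and some $\nu_t\in Y_t$.

**Local and Global Losses.** It remains to connect this recursion with Definition 2, which we do for both players at once. Fix a player and drop the superscript $u$. Write $\sigma$ for its policy, $\rho$ for the opponent's, and $V_t(\sigma,\rho)$ for its expected reward from $t$. Write $Q_t(a,b)$ for the expected entry of $Q_t$ when it uses the mixed action $a$ and the opponent uses $b$.

Put $K_t=\Delta(m)$ if the player is the victim, and $K_t=X_t$ if it is the exploiter. In either case $K_t$ is nonempty and compact, and by definition
$$W_t=\max_a g_t(a),\qquad\text{where}\quad g_t(a):=\min_{b\in K_t}Q_t(a,b).$$
Define the *local loss* and the *guarantee* of $\sigma$ at $t$ by
$$\ell_t(\sigma):=W_t-g_t(\sigma_t)\ \ge 0,\qquad U_t(\sigma):=\min_{\rho\in\prod_\tau K_\tau}V_t(\sigma,\rho).$$

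**Lemma 2.** *For every policy $\sigma$ and stage $t$,*
$$\ell_t(\sigma)\ \le\ W_t-U_t(\sigma)\ \le\sum_{\tau\in F(t)}\ell_\tau(\sigma).\tag{2}$$
*Consequently $\max_\sigma U_t(\sigma)=W_t$, and*
$$\bigcap_{\tau\in F(t)}\operatorname{argmax}U_\tau=\{\sigma:\ \ell_\tau(\sigma)=0\text{ for all }\tau\in F(t)\}.\tag{3}$$

**Victim's Algorithm.** For the victim, $U_t$ is the objective that defines $\Pi^*_t$. So (3) describes the victim's policy sets directly.

**Proposition 1.** *For every $t$, the victim's maximin value from $t$ is $W^v_t$, and*
$$\tilde\Pi_t=\{\pi:\pi_\tau\in X_\tau\text{ for all }\tau\in F(t)\}.$$
*In particular, $\bigcap_t\Pi^*_t=\prod_tX_t$.*

**Exploiter's Algorithm.** Proposition 1 says that the exploiter faces an opponent restricted separately at each stage. This is the situation of Lemma 2 again.

**Proposition 2.** *For every $t$, we have $\max_{\nu\in N}\min_{\pi\in\tilde\Pi_t}V^e_t(\pi,\nu)=W^e_t$. Moreover, $\bigcap_tN^*_t=\prod_tY_t$.*

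Counting the work in the two algorithms now gives the main theorem.

**Theorem 2** ([1, Theorem 3]). *In every finite-horizon general-sum Markov game, $\mathrm{MPVISER}$ is the nonempty polytope $\prod_tX_t\times\prod_tY_t$. Algorithms 1 and 2, run separately and each on its own player's information, output an MPVISER pair.*

*Each algorithm solves at most $2H|S|$ LPs with $O(n+m)$ variables and constraints, and performs $O(H|S|^2nm)$ further arithmetic operations. By (LP2), its total number of operations is polynomial in $H$, $|S|$, $n$ and $m$.*

The count of LPs and their dimensions is the argument for polynomial time given in [1]. Only the last sentence of the theorem uses (LP2).

**Scope.** Proposition 4 of [1] separately asserts that MPVISER solutions are VISER solutions of the whole game. The main theorem does not need this, and it can fail. Suppose the exploiter either stops with payoffs $(0,1)$ or lets the victim choose between $(2,2)$ and $(1,0)$, where the victim's payoff is listed first. Every victim policy is maximin from the start, so a VISER exploiter stops. A Markov-perfect victim chooses $(2,2)$, so an MPVISER exploiter continues.

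## 6 Bit Complexity

The value of one LP becomes a coefficient of the next, so the numbers can lengthen at every step. No algorithm with exact binary output can avoid this. The example below is a finite-horizon relative of the doubly exponential lower bounds for concurrent reachability games [14].

**Proposition 3.** *For each $H\ge2$ and each player, there is a game with two states, two actions per player, deterministic transitions and rewards in $\{-1,0,1\}$ in which every MPVISER policy of that player uses the probability $1/(2^{2^{H-2}}+1)$.*

These games have descriptions of length $O(H)$. So Theorem 3 of [1] is false if read as a bound on bit operations with probabilities written as ratios of binary integers. The following does hold in that model.

**Proposition 4.** *Let $G$ have rational data.*

1. *For fixed $H$, Algorithms 1 and 2 use polynomially many bit operations.*
2. *For arbitrary $H$ and any integer $k\ge0$, the players can separately compute an exact MPVISER pair of one common game $G'$, which has the transitions of $G$ and rewards within $2^{-k}$ of those of $G$. The number of bit operations is polynomial in $k$ and the encoding length of $G$.*

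## 7 Conclusions

The tractability of Markov-perfect VISER rests on two elementary facts. Farkas' lemma turns a guarantee against a polytope into linear constraints. A telescoping sum shows that a policy is maximin from every stage exactly when all its local losses vanish. Applied to the victim, the second fact yields the stagewise restrictions needed to apply it to the exploiter.

**Future Work.** Proposition 4 solves a nearby game exactly. The sets $X_t$ can jump when the victim's rewards are perturbed, so the resulting exploiter policy need not be nearly optimal in the original game. We leave open the bit complexity of finding one that is.

## A Proofs

### A.1 Proofs for Section 4

**Proof of Lemma 1.** Fix $a\in\Delta(l)$ and $p\in\mathbb R$. Apply Farkas' lemma with $d=Ma-p\mathbf 1$, scaling each nonzero $b$ to have sum $1$. It says that $(a,p)$ extends to a feasible point if and only if $b^\top Ma\ge p$ for all $b\in K(C)$, that is, if and only if $p\le g(a)$. The continuous function $g$ attains its maximum on $\Delta(l)$, so maximizing $p$ gives the stated value and optimal vectors. These vectors form a bounded projection of a polyhedron, hence a polytope. ∎

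Theorem 1 follows from the two instances of Lemma 1 in Section 4, together with (LP1).

### A.2 Proofs for Section 5

**Proof of Lemma 2.** Play any pair $(\sigma,\rho)$ from $t=(h,s)$. Let $t_k$ be the stage visited at step $k$, and let $r_k$ be the player's reward there. Since $W$ vanishes at step $H+1$,
$$W_t-\sum_{k=h}^Hr_k=\sum_{k=h}^H\big(W_{t_k}-r_k-W_{t_{k+1}}\big).$$
By (1), the expectation of $r_k+W_{t_{k+1}}$ given $t_k=\tau$ is $Q_\tau(\sigma_\tau,\rho_\tau)$. Hence
$$W_t-V_t(\sigma,\rho)=\sum_{\tau\in F(t)}d_\tau\,\big[W_\tau-Q_\tau(\sigma_\tau,\rho_\tau)\big],$$
where $d_\tau\in[0,1]$ is the probability of visiting $\tau$, and $d_t=1$.

For every $\rho\in\prod_\tau K_\tau$, the bracket at $\tau$ is at most $\ell_\tau(\sigma)$, which is nonnegative. This gives the upper bound in (2). Now choose each $\rho_\tau\in K_\tau$ to attain the minimum defining $g_\tau(\sigma_\tau)$. Every bracket then equals $\ell_\tau(\sigma)\ge0$, and keeping only the term $\tau=t$ gives the lower bound.

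By (2), $U_t\le W_t$, with equality for a policy that maximizes $g_\tau$ at every stage. So $\max U_t=W_t$ for all $t$. If $\sigma$ maximizes $U_\tau$, the lower bound forces $\ell_\tau(\sigma)=0$. Conversely, suppose the local losses of $\sigma$ vanish on $F(t)$. For $\tau\in F(t)$ we have $F(\tau)\subseteq F(t)$, so the upper bound gives $U_\tau(\sigma)=W_\tau$. This proves (3). ∎

**Proof of Proposition 1.** For the victim, $\prod_\tau K_\tau=N$, so $\operatorname{argmax}U_t=\Pi^*_t$. Also, $\ell_\tau(\pi)=0$ means $\pi_\tau\in X_\tau$. Lemma 2 therefore gives the value and the formula for $\tilde\Pi_t$. Intersecting over $t$ gives the last claim. ∎

**Proof of Proposition 2.** By Proposition 1, the sets $\tilde\Pi_t$ and $\prod_\tau X_\tau$ have the same projection onto the coordinates in $F(t)$. Only those coordinates affect $V^e_t$. So for the exploiter,
$$\min_{\pi\in\tilde\Pi_t}V^e_t(\pi,\nu)=U_t(\nu),$$
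and $\operatorname{argmax}U_t=N^*_t$. Also, $\ell_\tau(\nu)=0$ means $\nu_\tau\in Y_\tau$. Lemma 2 gives the value, and intersecting (3) over $t$ gives the product formula. ∎

**Proof of Theorem 2.** Propositions 1 and 2 give $\mathrm{MPVISER}=\prod_tX_t\times\prod_tY_t$. By Lemma 1, every factor is a nonempty polytope and the algorithms select a point in each. Algorithm 1 never reads $R^e$, and Algorithm 2 computes $Q^v$ and $W^v$ for itself. The factors do not depend on which optimal solutions the LP solver returns, so no coordination is needed. Each of the $H|S|$ stages takes at most two LPs of the sizes in Theorem 1, and $O(|S|nm)$ operations to set them up. ∎

### A.3 Proofs for Section 6

**Proof of Proposition 3.** Take a state $s$ and an absorbing state with zero rewards. From $s$, play stays at $s$ if $i=j$ and is absorbed otherwise. At $(H,s)$ every victim reward is $1$. At $(h,s)$ with $h<H$, the victim receives $-1$ for $(i,j)=(2,1)$ and $0$ otherwise. Let $R^e=0$.

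Let $h<H$ and suppose $c:=W^v_{(h+1,s)}>0$. Then
$$Q^v_{(h,s)}=\begin{pmatrix}c&0\\-1&c\end{pmatrix}.$$
If row 2 has probability $q$, the columns pay $(1-q)c-q$ and $qc$. The first is strictly decreasing in $q$ and the second strictly increasing. They meet at $q=c/(1+2c)\in(0,1)$, which is therefore the only maximin choice. Thus $W^v_{(h,s)}=c^2/(1+2c)>0$, or equivalently
$$1+1/W^v_{(h,s)}=(1+1/c)^2 .$$
Starting from $W^v_{(H,s)}=1$, we get $1+1/W^v_{(h,s)}=2^{2^{H-h}}$. At stage $(1,s)$ this gives $1/q=2+1/W^v_{(2,s)}=2^{2^{H-2}}+1$. By Theorem 2, every MPVISER policy of the victim uses this $q$.

For the exploiter, set the victim's rewards to zero and give the exploiter the transposes of the reward matrices above. Then $X_t=\Delta(2)$ at every stage, and the same calculation applies with rows and columns exchanged. ∎

**Proof of Proposition 4.** By (LP1), processing all stages at one step takes time polynomial in the lengths of $G$ and of the next step's values. A fixed number of such rounds takes polynomial time, which proves part 1.

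For part 2, modify the algorithms as follows. Once all LPs at stage $t$ have been solved, round each value $W^u_t$ down to a multiple of $2^{-k}$ before using it in (1). Let $\delta^u_t\in[0,2^{-k})$ be the amount removed. Optimal values are unique, so both players obtain the same $\delta^v_t$. Let $G'$ have rewards $R^u_t-\delta^u_tJ$.

Suppose the rounded values at step $h+1$ are the exact values for $G'$, as they are when $h=H$. Then the stage matrices of $G'$ at step $h$ are the computed matrices minus $\delta^u_tJ$. These shifts leave the sets $X_t$ and $Y_t$ unchanged and lower the values by $\delta^u_t$. So the rounded values at step $h$ are also exact for $G'$, and the selected actions lie in its sets $X_t$ and $Y_t$. By backward induction and Theorem 2, the output is an MPVISER pair of $G'$.

Finally, let $R_{\max}$ be the largest absolute reward in $G$. Every rounded value is a multiple of $2^{-k}$ of absolute value at most $H(R_{\max}+1)$. Hence every computed matrix $Q^u_t$ has polynomial encoding length. By (LP1), so does the unrounded victim value that enters the exploiter's LP at the same stage. All the LPs therefore have polynomial length, and (LP1) gives the time bound. ∎
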